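\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hstar}{h^\star}
\newcommand{\hlow}{h_{\mathrm{low}}}
\newcommand{\hhigh}{h_{\mathrm{high}}}
\newcommand{\epol}{\varepsilon_{\mathrm{pol}}}
\newcommand{\esafe}{\varepsilon_{\mathrm{safe}}}
\newcommand{\pmin}{p_{\min}}

\title{One Inequality for Convergence and Safety of Learned Remote Patient Monitoring Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Remote Patient Monitoring (RPM) service must choose between ordinary and intensive monitoring, often before it knows the costs and benefits of either. Tamizholi et al.\ proposed an online algorithm for this problem and proved two guarantees: its threshold is eventually optimal almost surely, and with high probability it never falls below the optimal one. We give a simpler proof that obtains both guarantees from one inequality, with the same hypotheses and the same safety constant. The inequality comes from an exponential potential whose mean shrinks in each epoch by a fraction proportional to the exploration probability. It requires no estimate of sample counts, no Borel--Cantelli lemma and no law of large numbers, and it also bounds the time to convergence. In addition, we prove directly that threshold policies are optimal for every discount factor and every finite number of health states.
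\end{abstract}

\section{Introduction}
In Remote Patient Monitoring (RPM), closer observation improves a patient's prospects but adds to the burden of care. Chandak et al.\ \cite{tiered,multi} described this trade-off by a Markov Decision Process (MDP). They gave conditions under which a \emph{threshold policy} is optimal, meaning that monitoring is intensive exactly when health is at or below a fixed level.

Recently, Tamizholi, Chandak, Thapa, Bambos and Scheinker \cite{source} considered a service that learns the model while it operates. Their main results are a convergence guarantee and a safety guarantee, and theirs are the only earlier proofs known to us. For convergence, they bound the expected number of samples in an epoch and apply the conditional Borel--Cantelli lemma to show that both sample counts diverge. They then apply a martingale strong law along these random counts. For safety, they use a separate argument with an exponential supermartingale.

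We show that a single supermartingale argument is enough. We tune the exponential so that each sample strictly reduces its conditional mean. The process does not move until the relevant action is sampled. Hence the first such sample in an epoch removes, on average, at least a fixed fraction of the value held at the start of that epoch. Multiplying over epochs bounds the probability of a large estimation error at any time from epoch $k$ onward. Safety is the case $k=1$ of this bound, and convergence is the limit $k\to\infty$.

The ingredients have a long history. The maximal inequality, and the use of nonnegative martingales to prove strong laws, go back to Ville \cite{ville}; see also \cite{shafer}. Exponential line-crossing bounds are developed in \cite{blackwell,howard}, and drift arguments for stochastic Lyapunov functions in \cite{kushner,hajek}. The bounds of \cite{howard} can be started from a given sample count, but that count would then have to be controlled. From \cite{source} we retain the exponential form of the potential, the monotone path that leads a patient to a chosen action, and the comparison with a nearby parameter vector. Our contribution is the contraction from one epoch to the next, which replaces the analysis of sample counts and both limit theorems.

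\section{The Remote Patient Monitoring Model}
We work with the model of \cite{source}. Health takes values in $\{0,1,\ldots,H\}$, and larger values are better. State $0$ is \textbf{critical}: on reaching it, the patient pays a known cost $C_c$ and leaves the service.

\subsection{Markov Decision Process}
At a state $h\geq1$ the service selects ordinary monitoring ($a=o$) or intensive monitoring ($a=i$), at mean cost $C_a$. Health then moves up to $\min\{h+1,H\}$ with probability $\lambda_a$, and down to $h-1$ with probability $\mu_a=1-\lambda_a$. Staying at $H$ counts as an upward move. Switching is free, so we omit the previous monitoring level from the state.

\begin{assumption}\label{ass:order}
$\lambda_o\leq\lambda_i$ and $0\leq C_o\leq C_i\leq C_c$.
\end{assumption}

\subsection{Optimal Monitoring Control}
Let $V(h)$ be the least expected total cost from state $h$, with discount factor $\gamma\in(0,1)$. Then $V(0)=C_c$ and, with the convention $V(H+1)=V(H)$,
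\begin{equation}\label{eq:dp}
V(h)=\min_{a}\big\{C_a+\gamma[\lambda_aV(h+1)+\mu_aV(h-1)]\big\}
\end{equation}
for $1\leq h\leq H$. We use two textbook facts \cite{bertsekas}: iterating the right side of \eqref{eq:dp} converges to $V$, and any policy that attains the minimum at every state is optimal.

The \textbf{threshold policy} with threshold $\bar h\in\{0,\ldots,H\}$ uses $i$ for $1\leq h\leq\bar h$ and $o$ for $h>\bar h$.

\begin{theorem}\label{thm:threshold}
Under Assumption~\ref{ass:order}, some threshold policy is optimal, for every $H\geq1$ and every $\gamma\in(0,1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

In \cite[Theorem 1]{source} this is stated for large $H$ and $1/\gamma$ and is deduced from \cite{tiered}, whose authors expected their restriction on $\gamma$ to be unnecessary. The proof of Theorem~\ref{thm:threshold} is independent of the learning analysis, and the two can be read in either order.

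\section{Learning the Unknown RPM Model}
Now suppose that $\theta=(\lambda_i,\lambda_o,C_i,C_o)$ is unknown. Write $h(\theta')\in\{0,\ldots,H\}$ for the optimal threshold computed from a parameter vector $\theta'$, and let $\hstar=h(\theta)$. Algorithm~\ref{alg} restates the method of \cite{source}. It treats a prior $\theta_p=(\lambda_{i,p},\lambda_{o,p},C_{i,p},C_{o,p})$ as $n_0$ fictitious samples of each action. It explores by occasionally moving the computed threshold into an interval $[\hlow,\hhigh]$.

\begin{algorithm}[ht]
\caption{The learning algorithm of \cite{source}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} prior $\theta_p$, strength $n_0>0$, levels $\hlow\leq\hhigh$, probabilities $\rho_1,\rho_2,\ldots$
\STATE $(N_a,N_a^+,S_a)\gets n_0\,(1,\lambda_{a,p},C_{a,p})$ for $a\in\{i,o\}$
\FOR{epoch $k=1,2,\ldots$}
\STATE Form $\hat\theta_k$ from $\hat\lambda_a=N_a^+/N_a$ and $\hat C_a=S_a/N_a$
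\STATE $\hat h_k\gets h(\hat\theta_k)$
\STATE With probability $\rho_k$, let $\tilde h_k$ be the point of $[\hlow,\hhigh]$ nearest to $\hat h_k$; otherwise let $\tilde h_k=\hat h_k$
\STATE Serve the patients in turn with threshold $\tilde h_k$
\STATE After each transition under action $a$, add $(1,Y,G)$ to $(N_a,N_a^+,S_a)$, where $Y$ indicates an upward move and $G$ is the observed cost
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first guarantee is \cite[Theorems 2 and 4]{source}. Appendix~\ref{app:conv} gives its hypotheses, its precise form and the new proof.

\begin{theorem}\label{thm:conv}
Almost surely, $\tilde h_k=\hstar$ in all but finitely many epochs.
\end{theorem}

To see the idea, let $e$ be the current error in one parameter of action $a$, let $\varepsilon$ be a tolerance, and consider
\[
W=\exp\big(\eta N_a(e-\varepsilon)\big),\qquad\eta>0.
\]
We have $e\geq\varepsilon$ exactly when $W\geq1$, whatever the value of $N_a$. This is why the number of samples never has to be estimated. It suffices to show that $W$ is a supermartingale with small mean.

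\subsection{Safety Considerations}
An epoch is \emph{safe} if $\tilde h_k\geq\hstar$, so that intensive monitoring is given wherever the optimal policy calls for it. A prior is \emph{conservative} if it overstates the advantage of intensive monitoring in each coordinate. The second guarantee is \cite[Theorems 3 and 5]{source}, and Appendix~\ref{app:safe} gives its precise form and proof.

\begin{theorem}\label{thm:safe}
For a conservative prior, a strength $n_0$ of order $\log(4/\delta)$ makes all epochs safe with probability at least $1-\delta$.
\end{theorem}

The two theorems reflect two ways of making the mean of $W$ small. Exploration makes it small eventually. A conservative prior makes it small from the start, for each error in an unsafe direction.

\section{Performance}
The proof also gives a rate, which \cite{source} does not state. Put $R_k=\rho_1+\cdots+\rho_{k-1}$, with $R_1=0$. Let $K_G$ be the first epoch from which the deployed threshold stays at $\hstar$, with $K_G=\infty$ if there is none. Theorem~\ref{thm:conv-full} provides explicit constants $B,c>0$ such that
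\begin{equation}\label{eq:rate}
\PP(K_G>k)\leq Be^{-cR_k}\qquad\text{for all }k\geq1.
\end{equation}
The simulations in \cite{source} use $\rho_k=0.95k^{-1/3}$. For this schedule $R_k\geq0.95(k-1)^{2/3}$, so all moments of $K_G$ are finite. The constant $c$ is exponentially small in $H$, however, so \eqref{eq:rate} does not explain the fast convergence seen in those simulations. Table~\ref{tab} compares the two analyses.

\begin{table}[ht]
\centering
\caption{What the convergence and safety proofs use.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & In \cite{source} & Here\\
\midrule
Auxiliary lemmas & three & one\\
Divergence of sample counts & proved & not used\\
Conditional Borel--Cantelli lemma & cited & not used\\
Martingale strong law & cited & not used\\
Ville's inequality & cited & proved in \eqref{eq:ville}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Extensions}
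The convergence and safety guarantees of \cite{source} are two cases of one elementary inequality. The health dynamics enter it only through a lower bound on the probability that an action is tried during an epoch. The argument therefore applies to other estimates formed by averaging sub-Gaussian samples, whenever such a lower bound is available.

As in \cite{source}, local constancy and monotonicity of the map $h(\cdot)$ are hypotheses, and we do not derive them from the model. Determining the parameter ranges on which monotonicity holds would make the safety guarantee easier to apply.

\appendices

\section{Proof for Theorem~\ref{thm:threshold}}\label{app:threshold}
\begin{proof}
Let $D(h)=V(h-1)-V(h+1)$. By \eqref{eq:dp}, action $i$ is strictly better than $o$ at $h$ exactly when
\[
\gamma(\lambda_i-\lambda_o)D(h)>C_i-C_o.
\]
We must show that these states form an initial segment of $\{1,\ldots,H\}$.

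First, $V$ is monotone. Apply the right side of \eqref{eq:dp} to a monotone function $v$ with $v(0)=C_c$. The result is monotone in the same direction on $\{1,\ldots,H\}$. Its value at $1$ is at most $C_o+\gamma C_c$ if $v$ is nonincreasing, and at least $C_o+\gamma C_c$ if $v$ is nondecreasing. Iterating from $v\equiv C_c$ shows that $V$ is nonincreasing when $C_o+\gamma C_c\leq C_c$, and nondecreasing otherwise.

If $V$ is nondecreasing, or if $\lambda_i=\lambda_o$, then $i$ is never strictly better and threshold $0$ is optimal. So suppose that $V$ is nonincreasing and $\lambda_i>\lambda_o$. Define
\begin{gather*}
d=\frac{C_i-C_o}{\gamma(\lambda_i-\lambda_o)}\geq0,\qquad
f(x)=\min_a\{C_a+\gamma\mu_ax\},\\
g(x)=f(x)-\gamma x=\min_a\{C_a-\gamma\lambda_ax\}.
\end{gather*}
Then $f$ is nondecreasing and $g$ is nonincreasing. On $[d,\infty)$ we have $g(x)=C_i-\gamma\lambda_ix$, which is strictly decreasing. Equation \eqref{eq:dp} can be written in two ways:
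\begin{align*}
V(h)-\gamma V(h+1)&=f(D(h)),\\
V(h)-\gamma V(h-1)&=g(D(h)).
\end{align*}
Hence the nonincreasing sequence $\Phi(h)=(1-\gamma)(V(h)+V(h+1))$ satisfies $\Phi(H)=2f(D(H))$ and
\[
\Phi(h)=f(D(h))+g(D(h+1)),\qquad1\leq h<H.
\]

Suppose that $D(h)\leq d<D(h+1)$ for some $1\leq h<H$. Then $\Phi(h)<f(d)+g(d)$. Let $m>h$ be the largest state with $D(m)>d$. If $m<H$, then $D(m+1)\leq d$ gives $\Phi(m)\geq f(d)+g(d)$. If $m=H$, then $\Phi(m)\geq2f(d)\geq f(d)+g(d)$. In both cases $\Phi(m)>\Phi(h)$, a contradiction. So $\{h:D(h)>d\}$ is an initial segment.
\end{proof}

\section{Convergence Guarantees}\label{app:conv}
Number the transitions $t=1,2,\ldots$ consecutively across patients and epochs, and let $t_k$ be the first transition of epoch $k$. Transition $t$ has action $a_t$, upward indicator $Y_t$ and observed cost $G_t$. Let $\Fcal_t$ be the history just before its outcome, including $a_t$. Let $\Gcal_k$ be the history at the start of epoch $k$, before $\tilde h_k$ is drawn. The assumptions below are those of \cite{source}, with the same numbering.

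\begin{assumption}\label{ass:epoch}
Every epoch has $L>H$ transitions, and $\pmin=\min\{\lambda_i,\lambda_o,\mu_i,\mu_o\}$ is positive.
\end{assumption}

We include in Assumption~\ref{ass:epoch} two conventions that are used in the proof of \cite[Lemma 1]{source}. First, $1\leq\hlow\leq\hhigh\leq H-1$. Second, a path of length $H$ fits in an epoch: the first patient served is followed for at least $H$ transitions, unless absorbed sooner. Remark~\ref{rem:short} treats shorter visits.

\begin{assumption}\label{ass:rho}
$\sum_{k\geq1}\rho_k=\infty$.
\end{assumption}

\begin{assumption}\label{ass:local}
For some $\epol>0$, every $\theta'$ with $\|\theta'-\theta\|_\infty<\epol$ has the unique optimal threshold $h(\theta')=\hstar$.
\end{assumption}

\begin{assumption}\label{ass:noise}
For some $\sigma>0$, each of the noises $\xi=Y_t-\lambda_{a_t}$ and $\xi=G_t-C_{a_t}$ satisfies $\EE[e^{u\xi}\mid\Fcal_t]\leq e^{u^2\sigma^2/2}$ for all $t$ and all real $u$.
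\end{assumption}

Here is the precise form of Theorem~\ref{thm:conv}.

\begin{theorem}\label{thm:conv-full}
Let Assumptions~\ref{ass:epoch}--\ref{ass:noise} hold, and let $\hlow\leq\hstar\leq\hhigh$. Then $K_G$ is almost surely finite. Moreover, \eqref{eq:rate} holds with
\begin{align*}
B&=8\exp\big(n_0\epol\|\theta_p-\theta\|_\infty/\sigma^2\big),\\
c&=\pmin^{H-1}\big(1-e^{-\epol^2/(2\sigma^2)}\big).
\end{align*}
\end{theorem}

\subsection{Proof}
A \emph{signed error} is a sequence $e_k=s(\hat x_k-x)$, where $x$ is a coordinate of $\theta$, $\hat x_k$ is the matching coordinate of $\hat\theta_k$, and $s\in\{-1,1\}$. There are eight signed errors. The initial value $e_1$ is deterministic, since $\hat\theta_1=\theta_p$. The next lemma is the only probabilistic estimate needed for either guarantee.

\begin{lemma}\label{lem}
Let $\varepsilon>0$ and $0<\eta<2\varepsilon/\sigma^2$, and put $\beta=1-\exp(\eta^2\sigma^2/2-\eta\varepsilon)\in(0,1)$. Under Assumptions~\ref{ass:epoch} and~\ref{ass:noise}, every signed error satisfies, for all $k\geq1$,
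\begin{multline}\label{eq:main}
\PP(e_j\geq\varepsilon\text{ for some }j\geq k)\\
\leq\exp\big(\eta n_0(e_1-\varepsilon)-\beta\pmin^{H-1}R_k\big).
\end{multline}
The case $k=1$ does not require Assumption~\ref{ass:epoch}.
\end{lemma}

\begin{proof}
Let $a$ be the action to which $x$ belongs. With the running count $N_a$ and the running estimate $\hat x$ taken just before transition $t$, define
\[
W_t=\exp\big(\eta N_a[s(\hat x-x)-\varepsilon]\big).
\]
Then $W_1=\exp(\eta n_0(e_1-\varepsilon))$, and $e_j\geq\varepsilon$ if and only if $W_{t_j}\geq1$.

\emph{One transition.} If $a_t\neq a$, then $W_{t+1}=W_t$. If $a_t=a$, then $N_a$ increases by $1$ and $N_a(\hat x-x)$ increases by the noise $\xi$ of the new sample, so $W_{t+1}=W_te^{\eta s\xi-\eta\varepsilon}$. By Assumption~\ref{ass:noise},
\begin{equation}\label{eq:step}
\EE[W_{t+1}\mid\Fcal_t]\leq W_t-\beta W_t\one_{\{a_t=a\}}.
\end{equation}
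In particular, $\EE W_t\leq W_1<\infty$ for all $t$.

\emph{One epoch.} Let $A_k$ be the event that $a$ is used in epoch $k$. Given $\Gcal_k$, with probability at least $\rho_k$ we have $1\leq\tilde h_k\leq H-1$, so that state $1$ uses $i$ and state $H$ uses $o$. The first patient can then walk straight to whichever of these states uses $a$. This takes at most $H-1$ moves, each of probability at least $\pmin$, and the next transition uses $a$. Thus
\[
\PP(A_k\mid\Gcal_k)\geq\pmin^{H-1}\rho_k.
\]
At the first use of $a$ in epoch $k$, the potential still equals $W_{t_k}$, which is $\Gcal_k$-measurable. Take expectations in \eqref{eq:step}, sum over the epoch, and keep only this first use:
\begin{align*}
\EE W_{t_{k+1}}&\leq\EE W_{t_k}-\beta\,\EE[W_{t_k}\one_{A_k}]\\
&\leq\big(1-\beta\pmin^{H-1}\rho_k\big)\,\EE W_{t_k}.
\end{align*}
By induction and $1-u\leq e^{-u}$, the mean $\EE W_{t_k}$ is at most the right side of \eqref{eq:main}. For $k=1$ this holds by the formula for $W_1$ alone, without Assumption~\ref{ass:epoch}.

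\emph{All later times.} We finish with Ville's stopping argument. Let $\tau$ be the first $t\geq t_k$ with $W_t\geq1$. Since $\{\tau>t\}\in\Fcal_t$, inequality \eqref{eq:step} gives $\EE[(W_{t+1}-W_t)\one_{\{\tau>t\}}]\leq0$. Summing over $t_k\leq t<n$ yields
\begin{equation}\label{eq:ville}
\PP(\tau\leq n)\leq\EE W_{\min\{\tau,n\}}\leq\EE W_{t_k}.
\end{equation}
Letting $n\to\infty$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv-full}]
If all eight signed errors are below $\epol$ in epoch $j$, then $\hat h_j=\hstar$ by Assumption~\ref{ass:local}. Since $\hstar\in[\hlow,\hhigh]$, also $\tilde h_j=\hstar$. So $K_G>k$ requires some signed error to be at least $\epol$ in an epoch $j\geq k$. Apply Lemma~\ref{lem} with $\varepsilon=\epol$ and $\eta=\epol/\sigma^2$, use $e_1\leq\|\theta_p-\theta\|_\infty$, and add the eight bounds. This gives \eqref{eq:rate}. As $R_k\to\infty$ by Assumption~\ref{ass:rho}, we get $\PP(K_G=\infty)=0$.
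\end{proof}

\begin{remark}\label{rem:short}
Convergence also holds if the $L$ transitions are spread over many short visits. Suppose that every patient present at the start of an epoch makes $T\geq1$ transitions in it, unless absorbed, and stays enrolled until absorbed. Group the epochs into blocks of $2H$. Choose the offset of the blocks so that $\sum\rho_k$ diverges over their last epochs; one of the $2H$ offsets has this property. A patient present at the start of a block has $n=(2H-1)T$ moves before its last epoch $k$. Moving up $n$ times leads to state $H$. Moving up $n-H+1$ times and then down $H-1$ times leads to state $1$. So each action is used in the block with conditional probability at least $\pmin^n\rho_k$. The same proof, with blocks in place of epochs, gives $\EE W_t\to0$ and hence $K_G<\infty$ almost surely.
\end{remark}

\section{Safety Guarantees}\label{app:safe}
The last two assumptions are also taken from \cite{source}.

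\begin{assumption}\label{ass:mono}
The threshold $h(\cdot)$ does not decrease when $\lambda_i$ or $C_o$ is raised, or when $\lambda_o$ or $C_i$ is lowered.
\end{assumption}

\begin{assumption}\label{ass:prior}
For some $\Delta>0$, each of $\lambda_{i,p}-\lambda_i$, $\lambda_o-\lambda_{o,p}$, $C_i-C_{i,p}$ and $C_{o,p}-C_o$ is at least $\Delta$.
\end{assumption}

Here is the precise form of Theorem~\ref{thm:safe}, with the constant of \cite[Theorem 5]{source}.

\begin{theorem}\label{thm:safe-full}
Let Assumptions~\ref{ass:local}--\ref{ass:prior} hold, and let $\hlow\leq\hstar\leq\hhigh$. Let $\delta\in(0,1)$, $0<\esafe<\epol$ and
\[
n_0\geq\frac{\sigma^2\log(4/\delta)}{2\esafe(\Delta+\esafe)}.
\]
Then $\PP(\tilde h_k\geq\hstar\text{ for all }k\geq1)\geq1-\delta$.
\end{theorem}

\subsection{Proof}
\begin{proof}[Proof of Theorem~\ref{thm:safe-full}]
Consider the four signed errors
\[
\lambda_i-\hat\lambda_i,\qquad\hat\lambda_o-\lambda_o,\qquad\hat C_i-C_i,\qquad C_o-\hat C_o.
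\]
Each has $e_1\leq-\Delta$ by Assumption~\ref{ass:prior}. Apply Lemma~\ref{lem} with $k=1$, $\varepsilon=\epol$ and $\eta=2\esafe/\sigma^2$. The probability that a given one of these errors ever reaches $\epol$ is at most
\[
\exp\big(-2n_0\esafe(\Delta+\epol)/\sigma^2\big)\leq\delta/4.
\]
So, with probability at least $1-\delta$, all four stay below $\epol$ in every epoch.

On this event, fix $k$. Obtain $\theta'$ from $\hat\theta_k$ by resetting to its true value each coordinate whose listed error is negative. Then $\|\theta'-\theta\|_\infty<\epol$, so $h(\theta')=\hstar$ by Assumption~\ref{ass:local}. Going back from $\theta'$ to $\hat\theta_k$ changes coordinates only in the directions named in Assumption~\ref{ass:mono}, so $\hat h_k\geq\hstar$. Finally, $\tilde h_k\geq\min\{\hat h_k,\hhigh\}\geq\hstar$.
\end{proof}

\end{document}
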